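\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\y}{\bar y}
\newcommand{\row}{\mathbf{a}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Note on When Layerwise Approximate Verification Composes\\ for Random Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Checking every layer of an inference up to tolerance $\delta$ is unsound if the prover designed the network.
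We ask whether it is sound, at arbitrary depth, for a network that nobody designed: a wide normalized network with
Gaussian weights, all known to the prover. The answer is decided by $\chi=\E\sigma'(g)^2/\E\sigma(g)^2$, where $\sigma$ is the
activation and $g$ is a standard Gaussian. If $\chi<1$, the worst accepted error is $\Theta(\delta)$. If $\chi=1$, it grows with depth and then
saturates, at $\delta^{2/5+o(1)}$ if $\sigma$ has a kink and at $\delta^{1/4+o(1)}$ if $\sigma$ is smooth. If $\chi>1$, then
past depth $(2+o(1))\log(1/\delta)/\log\chi$ the prover can set linearly many outputs to arbitrary bounded values.
Among nonlinear activations that vanish at the origin, the checks compose exactly for ReLU and its leaky variants.
\end{abstract}

\section{Introduction}

A recent note of Zamir~\cite{Zam26}, prompted by the approximate sum-check protocol of~\cite{BDGIKT25}, considers a verifier
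that accepts a transcript of a neural inference if each layer is correct up to a tolerance~$\delta$. It shows that any ReLU network can be
fitted with a dormant amplifier that leaves its function unchanged and lets the prover choose the output. The note
concludes that protocols should not assume that a network was constructed innocently.

This leaves open what innocence would buy. Suppose that the weights are independent Gaussians, so that nothing has been planted.
The prover still sees all of them, and controls a small error at every neuron.
\emph{Is there a tolerance, independent of the depth, at which every accepted transcript is close to the true inference?}
We answer this for all Lipschitz, piecewise smooth activations, and find the exponent of $\delta$ whenever the answer is yes.
For ReLU the answer is yes. For GELU, SiLU and $\tanh$ it is no, and at logarithmic depth the
\emph{unmodified} network can be steered as in~\cite{Zam26}.

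The parameter $\chi$ is familiar from mean-field theory~\cite{PLRSG16,SGGS17,DFS16}, which follows two inputs chosen
independently of the weights. Nearby inputs merge exponentially if $\chi<1$ and separate if $\chi>1$. If $\chi=1$ they merge
polynomially, at a rate that depends on the smoothness of $\sigma$~\cite{HDR19}. That theory does not cover errors that depend on the weights, and at
$\chi=1$ the difference matters. The Jacobian of $k$ layers then has norm of order $\sqrt k$~\cite{PSG17}, so a first-order calculation predicts
an error $\delta k^{3/2}$ that grows without bound. Our main point is that this growth stops.

The closest worst-case result we know in the literature is due to Allen-Zhu, Li and Song~\cite[Section~8]{ALS19}. For random ReLU networks they show that weight
perturbations of spectral norm $\delta\le k^{-9/2}$ move the hidden states by $O(\delta k^{5/2})$, up to logarithms of the width in both bounds.
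There the tolerance must shrink with depth. Sharp Lipschitz bounds for random ReLU networks~\cite{DFGSV25}
require the width to exceed the dimension of the perturbation by a polynomial in the depth, whereas our prover controls every coordinate of every layer.

Our argument at $\chi=1$ counts the choices of the prover that still matter. Random layers forget most directions, so the reachable states have
small metric entropy. Every accepted transcript is then followed closely by one of a small family of paths, each of which is
built without looking at future layers. The family is small enough for the weak mean-field contraction to hold along all of its paths at once.

We borrow three ideas. The sparse decomposition in Lemma~\ref{lem:short} is adapted from~\cite{ALS19}.
Spending description length only on expanded directions comes from control under communication constraints~\cite{NE04}.
Using chaos to reach a target with a tiny perturbation goes back to~\cite{SOGY90}.

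\section{Model: random networks under layerwise checks}

For $u,v\in\R^n$ write $\langle u,v\rangle=u^\top v/n$, $|v|=\|v\|_2/\sqrt n$, and $N(v)=v/|v|$ for RMS normalization
(with $N(0)$ a fixed unit vector). Unit vectors are those with $|v|=1$. For matrices, $\|\cdot\|$ is the spectral norm.

An activation $\sigma$ is \emph{regular} if it is Lipschitz and not affine, and $\R$ splits into finitely many intervals on each of which $\sigma'$ is Lipschitz.
We scale it so that $\E\sigma(g)^2=1$ for a standard Gaussian $g$, and put
\[
\chi:=\E\sigma'(g)^2,\qquad
\beta:=\begin{cases}1&\text{if $\sigma'$ has a jump (a \emph{kink}),}\\ 2&\text{otherwise,}\end{cases}
\qquad \alpha:=\frac{2}{2+3\beta}\in\Big\{\frac25,\frac14\Big\}.
\]
Let $A_1,\dots,A_k\in\R^{n\times n}$ and $B\in\R^{m\times n}$ have independent centered Gaussian entries of variance $1/n$.
Exact inference on an input $x$ is
\[
y_0:=x,\qquad y_t:=\sigma(A_tN(y_{t-1}))\quad(t=1,\dots,k),\qquad F(x):=BN(y_k).
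\]
This is the model of~\cite{Zam26} with a normalization before each layer, which fixes the scale against which $\delta$ is measured.
For ReLU it amounts to an unnormalized network with a relative tolerance.

\begin{definition}[Worst accepted error]
A transcript $(\widehat y_0,\dots,\widehat y_k,\widehat z)$ is \emph{$\delta$-consistent} if $\widehat y_0=x$,
\[
\|\widehat y_t-\sigma(A_tN(\widehat y_{t-1}))\|_\infty\le\delta\quad(t=1,\dots,k),\qquad \|\widehat z-BN(\widehat y_k)\|_\infty\le\delta .
\]
Let $\Err_k(\delta)$ be the supremum of $|N(\widehat y_k)-N(y_k)|$ over all such transcripts.
\end{definition}

\section{Result: two ways to compose, one way to fail}

\begin{theorem}[Trichotomy under layerwise $\delta$-checks]\label{thm:main}
Fix a regular $\sigma$ and $\varepsilon\in(0,1)$. There are $\delta_0,c_1,C_1>0$ such that for each $\delta<\delta_0$ there are $c_2,n_0>0$ with the following property.
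For every width $n\ge n_0$, depth $1\le k\le e^{c_2n}$ and fixed input, with probability at least $1-e^{-c_2n}$:
\begin{enumerate}
\item \textbf{(Linear composition)} If $\chi<1$, then $\delta/2\le\Err_k(\delta)\le C_1\delta$.
\item \textbf{(H\"older composition)} If $\chi=1$, then
\[
\delta^{\varepsilon}\min(\delta k^{3/2},\delta^{\alpha})\ \le\ \Err_k(\delta)\ \le\ \delta^{-\varepsilon}\min(\delta k^{3/2},\delta^{\alpha}).
\]
\item \textbf{(Steering)} Let $\chi>1$ and $k_*:=2\log(1/\delta)/\log\chi$. If $k\le(1-\varepsilon)k_*$, then $\Err_k(\delta)\le\delta^{\varepsilon/2}$.
If $k\ge(1+\varepsilon)k_*$ and $m(1+R)^2\le c_1n$, then every $z\in[-R,R]^m$ is the output of a $\delta$-consistent transcript that is inexact in at most one layer.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\sigma$ be regular with $\sigma(0)=0$. If $\sigma$ is linear on each half-line, then part~2 applies with $\alpha=2/5$. Otherwise part~3 applies.
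\end{corollary}

\begin{proof}
Gaussian integration by parts, applied to the Lipschitz function $\sigma(z)^2/z$, gives
$\E\sigma(g)^2=\E[2\sigma(g)\sigma'(g)/g-\sigma(g)^2/g^2]$. Hence $\chi-1=\E(\sigma'(g)-\sigma(g)/g)^2$.
This vanishes exactly when $\sigma(z)/z$ is constant on each half-line.
\end{proof}

\begin{remark}[Examples and norms]
Softplus and the logistic function fall under part~1, since $0<\sigma'<\sigma$. The function $\sin z+\cos z$, and GELU plus a suitable constant, fall under part~2 with $\alpha=1/4$.
If $m=\Theta(n)$, the root-mean-square error of the output is $O(\Err_k(\delta)+\delta)$. This is the meaningful regime: for any $\sigma$,
a single output can be moved by order $\delta\sqrt n$ from the last layer alone, as in~\cite{GSS15}. Note that $c_1$ does not depend on $\delta$.
\end{remark}

\section{Tools: Jacobians and short windows}

\paragraph{Conventions.}
Constants $c,C$ depend only on $\sigma$ and $\varepsilon$, and $\delta$ is sufficiently small. Put $L=\log(1/\delta)$, and write $X\lesssim Y$ for $X\le L^CY$.
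An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability exponentially small in $n$, at a rate that may depend on $\delta$.
Each of our events concerns a window of layers whose length is independent of $n$. A union bound therefore makes it hold for all windows when $k\le e^{c_2n}$.
If a window extends beyond layer $k$, we append fresh layers and evaluate them exactly.
Standard concentration and covering estimates can be found in~\cite{Ver18}.

Let $\F_t$ be generated by $A_1,\dots,A_t$. Put $f_t(u)=N(\sigma(A_tu))$, $f_{s,t}=f_t\circ\dots\circ f_{s+1}$, and $\y_t=N(y_t)$.
An \emph{orbit} is a sequence of unit vectors with $u_t=f_t(u_{t-1})$. It may start at any layer, from a point that depends on all the weights.
A sequence is \emph{$D$-close} on an interval if it is within $D$ of the honest orbit $\y_t$ there. For two orbits we write $\Delta_t=u_t-v_t$.

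W.o.p.\ $\|A_t\|\le3$, and the coordinate averages of $\sigma(A_t\y_{t-1})^2$ and $\sigma'(A_t\y_{t-1})^2$ are within $\delta^2$ of $1$ and $\chi$.
Then $f_t$ is $C$-Lipschitz on a ball of constant radius around $\y_{t-1}$. As long as it stays in these balls, a normalized transcript $x_t=N(\widehat y_t)$ is a
\emph{pseudo-orbit}, meaning that $|x_t-f_t(x_{t-1})|\le4\delta$. For any sequence of unit vectors,
\begin{equation}\label{eq:hybrid}
x_t-f_{s,t}(x_s)=\sum_{i=s+1}^t\big[f_{i,t}(x_i)-f_{i,t}(f_i(x_{i-1}))\big],
\end{equation}
and each bracket is a difference of two orbits. We will bound the brackets by estimates that hold for close orbits.
This is legitimate whenever the resulting bound is much smaller than the room left by the closeness hypothesis: one layer multiplies distances by at most $C$, so
induction on $t$ keeps all the orbits in~\eqref{eq:hybrid} close.

\paragraph{Jacobians.}
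Along an orbit $p_t$, let $P_t$ be the projection onto $p_t^\perp$, and define
\[
\nu_t=|\sigma(A_tp_{t-1})|,\qquad \chi_t=\frac{|\sigma'(A_tp_{t-1})|^2}{\nu_t^2},\qquad
J_t=\nu_t^{-1}P_t\,\mathrm{diag}(\sigma'(A_tp_{t-1}))A_tP_{t-1}.
\]
Put $J_{s,t}=J_t\cdots J_{s+1}$ and $J_{t,t}=I$. Unless we say otherwise, the orbit is the honest one.

\begin{lemma}\label{lem:jac}
Let $p_s$ be $\F_s$-measurable, and let $J=J_{s,s+a}$ along its orbit, where $1\le a\le1/\delta$. Condition on $\F_s$ and the vectors $A_tp_{t-1}$ for $s<t\le s+a$.
Suppose that $\nu_t\ge1/2$, $\chi_t\ge\chi/2$ and $\prod_t\chi_t\le C\chi^a$, as holds w.o.p.\ for the honest orbit.
\begin{enumerate}
\item[(a)] W.o.p.\ $\|J\|\le C\sqrt a\,\chi^{a/2}$.
\item[(b)] Let $\chi=1$, fix a constant $b\ge1$, and let $V$ be spanned by the right singular vectors of $J$ with singular value above $\delta^b$.
Given its dimension, $V$ is uniformly distributed in $p_s^\perp$. Also $\dim V\le C_bLn/a$, except with probability $e^{-Ln/a}$.
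\end{enumerate}
\end{lemma}

\begin{proof}
Under the conditioning, the matrices $A_tP_{t-1}$ are independent and Gaussian on $p_{t-1}^\perp$. So the law of $J$ is invariant under rotations of $p_s^\perp$.
The numbers $b_j=\sigma'(A_tp_{t-1})_j^2/\nu_t^2$ are bounded and have average $\chi_t$.

(a) For a fixed unit $v$, $|J_tv|^2\le\frac1n\sum_jb_jg_j^2$ with independent standard Gaussians $g_j$. Using $z^q\le e^{q(z-1)}$ we get
$\E|J_tv|^{2q}\le\chi_t^qe^{Cq^2/n}$ for $q\le cn$. With $q=\lfloor cn/a\rfloor$ this gives $\E|Jv|^{2q}\le(C\chi^a)^q$.
For $v\perp p_s$, projecting $v$ on the uniformly distributed top singular direction gives $\E|Jv|^{2q}\ge(cq/n)^q\,\E\|J\|^{2q}$. Now apply Markov's inequality.

(b) By the Cauchy--Binet formula and Maclaurin's inequality, $J_t$ multiplies the expected squared volume of a fixed $r$-frame by at most
\[
r!\,n^{-r}e_r(b_1,\dots,b_n)\le\chi_t^r\prod_{i<r}(1-i/n),
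\]
where $e_r$ is the elementary symmetric polynomial. Summing over coordinate frames, the $r$-th singular value of $J$ satisfies
$\E s_r^{2r}\le\binom nrC^re^{-ar(r-1)/2n}$. Take $r=\lceil C_bLn/a\rceil$ and apply Markov's inequality. (If $r>n$ there is nothing to prove.)
\end{proof}

In the setting of (b), let $v$ be $\F_s$-measurable and $H>0$. Outside a further event of probability $e^{-10Hn}$, the usual bound on random projections gives
\begin{equation}\label{eq:proj}
|Jv-JP_Vv|\le\delta^b|v|,\qquad |P_Vv|\lesssim\sqrt{1/a+H}\;|v| .
\end{equation}
Together with (a), this shows that for the honest orbit and any $\F_s$-measurable set of at most $e^{3Hn}$ vectors, w.o.p.\ every $v$ in the set satisfies
\begin{equation}\label{eq:gain}
|J_{s,s+a}v|\lesssim(1+\sqrt{aH})\,|v| .
\end{equation}

\begin{lemma}\label{lem:short}
Let $\delta\le D\le c$ and $1\le a\le D^{-1/10}$. W.o.p., any two orbits that are $D$-close on $[s,s+a]$ satisfy, for $s<t\le s+a$,
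\[
\Delta_t=J_t\Delta_{t-1}+P_t\zeta_t+e_t,\qquad |\Delta_t|\le Ca^2\chi^{(t-s)/2}|\Delta_s| .
\]
Here $\zeta_t$ has at most $C\sqrt D\,n$ nonzero coordinates, $|\zeta_t|\le C|\Delta_{t-1}|$, and $|e_t|\le C\sqrt D\,|\Delta_{t-1}|$.
\end{lemma}

\begin{proof}
Let $S$ be the set of neurons of layer $t$ whose honest preactivation is within $\sqrt D$ of a kink, or differs by at least $\sqrt D$ from the preactivation on one of the two orbits.
W.o.p.\ there are at most $C\sqrt Dn$ of the first kind. There are at most $18Dn$ of the second, since $\|A_t\|\le3$.
Outside $S$, the secant slope of $\sigma$ between the two orbits is the honest slope plus $O(\sqrt D)$.
Linearizing $N$ at $y_t$, and replacing $\Delta_{t-1}$ by $P_{t-1}\Delta_{t-1}$, each cost $O(D|\Delta_{t-1}|)$.
This gives the decomposition, with $\zeta_t$ supported on $S$ and $|\zeta_t|\le C|\Pi_SA_t\Delta_{t-1}|$, where $\Pi_S$ is the coordinate projection.

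For $i<t$ the matrix $A_t$ is independent of $J_{i,t-1}P_i$. A union bound over all sets $S,S'$ of size at most $C\sqrt Dn$ gives, w.o.p.,
\[
\|\Pi_SA_tJ_{i,t-1}P_i\Pi_{S'}\|\le CD^{1/4}\sqrt{\log(1/D)}\,\|J_{i,t-1}\|\le D^{1/5}\|J_{i,t-1}\| .
\]
Let $\zeta_*$ and $\Delta_*$ be the maxima of $\chi^{-(t-s)/2}|\zeta_t|$ and $\chi^{-(t-s)/2}|\Delta_t|$ on the window.
Unrolling the recursion and using Lemma~\ref{lem:jac}(a),
\[
\zeta_*\le C\sqrt a\,\big(|\Delta_s|+aD^{1/5}\zeta_*+a\sqrt D\Delta_*\big),\qquad
\Delta_*\le C\sqrt a\,\big(|\Delta_s|+a\zeta_*+a\sqrt D\Delta_*\big).
\]
Both $a^{3/2}D^{1/5}$ and $a^3\sqrt D$ are small, so $\Delta_*\le Ca^2|\Delta_s|$.
\end{proof}

\section{Away from criticality: stability or exact steering}

Put $\lambda=\sqrt\chi$. Given $\lambda_+>\lambda$, choose a constant $a$ with $Ca^2\lambda^a\le\lambda_+^a$ and apply Lemma~\ref{lem:short} to consecutive windows.
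We obtain constants $D_0,C_0$ such that w.o.p.\ all pairs of $D_0$-close orbits satisfy
\begin{equation}\label{eq:rate}
|\Delta_t|\le C_0\lambda_+^{t-s}|\Delta_s| .
\end{equation}
With~\eqref{eq:hybrid}, and $\lambda_+$ close enough to $\lambda$, this proves the upper bounds in parts~1 and~3.
For every $\chi$, adding $\delta$ times a sign vector nearly orthogonal to $y_k$ gives $\Err_k(\delta)\ge\delta/2$. It remains in this section to prove steering.

\paragraph{Construction.}
Let $\chi>1$. The prover is honest until the last $\lceil(1+\varepsilon)k_*\rceil$ layers, so we may assume that $k$ is this number. Choose constants with
\[
\lambda^{1/(1+\varepsilon)}<\lambda_-<\lambda_0<\lambda<\lambda_+<\lambda_-^{3/2}.
\]
In particular $\lambda_-^{-k}\le\delta$.

\smallskip
\noindent\textbf{An expanding subspace.}
Let $U_1\subset\y_1^\perp$ be a uniformly random subspace of dimension $r=\lfloor\tau n\rfloor$, and let $U_t=J_tU_{t-1}$.
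If the constant $\tau$ is small, a net argument shows that w.o.p.\ $|J_tw|\ge\lambda_0|w|$ for all $w\in U_{t-1}$.
So each $w\in U_k$ has preimages $w_t\in U_t$ with $|w_t|\le\lambda_0^{t-k}|w|$.
Also w.o.p., the projection of each row of $A_t$ onto $U_{t-1}$, and of each standard basis vector onto $U_1$, has squared Euclidean norm at most $2\tau$.

\smallskip
\noindent\textbf{Perturbations that stay spread out.}
For a constant $\Lambda\ge2$, consider the convex set
\[
\mathcal K=\big\{w\in U_k:\ |w|\le2,\ \ \|w_1\|_\infty\le\Lambda\lambda_-^{1-k},\ \ \|A_{t+1}w_t\|_\infty\le\Lambda\lambda_-^{t-k}\ \ (1\le t<k)\big\}.
\]
Let $G$ be a standard Gaussian vector in $U_k$, and take $w=G/\sqrt\tau$. Each coordinate of $A_{t+1}w_t$ has variance at most $2\lambda_0^{2(t-k)}$, and each coordinate of $w_1$ has variance at most $2\lambda_0^{2(1-k)}$.
\v{S}id\'ak's inequality~\cite{Sid67} says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
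So all the $\ell_\infty$ constraints hold with probability at least
\[
\exp\Big(-4n\sum_{j\ge0}e^{-\Lambda^2(\lambda_0/\lambda_-)^{2j}/4}\Big)\ge e^{-r/100},
\]
for a large $\Lambda$ that does not depend on $k$. Hence $\Pr[G\in\sqrt\tau\mathcal K]\ge e^{-r/50}$.
By Gaussian concentration, the expected Euclidean distance from $G$ to $\sqrt\tau\mathcal K$ is at most $\sqrt r/5$.
It follows that $\E\sup_{w\in\mathcal K}G^\top w\ge\sqrt\tau n/2$.

The matrix $B$ is independent of $\mathcal K$, which has Euclidean radius at most $2\sqrt n$. Gordon's min-max inequality~\cite{Gor85} gives
\[
\E\min_{\|b\|_2=1}\max_{w\in\mathcal K}b^\top Bw\ \ge\ n^{-1/2}\,\E\sup_{w\in\mathcal K}G^\top w-C\sqrt m .
\]
By concentration, if $c_1$ is small then w.o.p.\ $B\mathcal K$ contains the Euclidean ball of radius $\sqrt{\tau n}/4$ around the origin.

\paragraph{Proof of steering.}
Let $\rho$ be a small constant and $w\in\rho\mathcal K$. The prover sends $\widehat y_1=y_1+|y_1|w_1$ and computes exactly from then on.
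The deviation is at most $2\rho\Lambda\lambda_-^{1-k}\le\delta$ in $\ell_\infty$, so the transcript is $\delta$-consistent.

We compare it with the sequence $z_t=N(\y_t+w_t)$. Put $\gamma_t=\rho\Lambda\lambda_-^{t-k}$. In $\sigma(A_{t+1}(\y_t+w_t))$, the first-order Taylor remainder of a neuron is $O(\gamma_t^2)$,
unless its honest preactivation is within $\gamma_t$ of a kink. W.o.p.\ there are $O(\gamma_tn)$ such neurons, and their remainder is $O(\gamma_t)$.
The normalizations contribute $O(\gamma_t^2)$. Thus $|z_{t+1}-f_{t+1}(z_t)|\le C\gamma_t^{3/2}$.
Since $\lambda_+<\lambda_-^{3/2}$, equations~\eqref{eq:hybrid} and~\eqref{eq:rate} give
\[
|N(\widehat y_k)-\y_k-w|\le C\rho^2+C\sum_{t<k}\lambda_+^{k-t}\gamma_t^{3/2}\le C\rho^{3/2},
\]
with $C$ independent of $\rho$ and $k$.

Let $\varrho=\rho\sqrt{\tau n}/5$. There is a continuous choice of $w(b)\in\rho\mathcal K$ with $Bw(b)=b$ for $\|b\|_2\le\varrho$: triangulate a polytope lying between the balls of radii $\varrho$ and $5\varrho/4$, and interpolate linearly.
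For this choice the output is $F(x)+b+e(b)$, where $e$ is continuous. Since $\|B\|\le3$ w.o.p., we have $\|e(b)\|_2\le3C\rho^{3/2}\sqrt n\le\varrho/2$ once $\rho$ is small.
Brouwer's theorem, applied to $b\mapsto z-F(x)-e(b)$, shows that every $z$ with $\|z-F(x)\|_2\le\varrho/2$ is an output.
Finally, w.o.p.\ all $z\in[-R,R]^m$ satisfy $\|z-F(x)\|_2\le3\sqrt{c_1n}$, which is at most $\varrho/2$ for small $c_1$. \hfill$\square$

\section{At criticality: few states are reachable}

From now on $\chi=1$ and $W=\delta^{-\varepsilon}$. We prove part~2 with a loss of $W^{C'}$ for an absolute constant $C'$, and for all sufficiently small $\varepsilon$. This suffices.

\paragraph{Orbits that do not see the future.}
Call $\xi_t$ a \emph{fluctuation} if it is the centered average of $X(\row)$ over the rows $\row$ of $A_t$, where the function $X$ is $\F_{t-1}$-measurable
and $X(\row)$ has subexponential norm $O(1)$. Centering and norms are conditional on $\F_{t-1}$.

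\begin{lemma}\label{lem:fluct}
Let $0<H\le c$, and fix a window whose length is independent of $n$. For large $n$, each of the following holds for all partial sums, except with probability $e^{-20Hn}$.
\begin{enumerate}
\item[(a)] $\sum\xi_t^2\le CH$.
\item[(b)] $|\sum w_t\xi_t|\le C\lambda\sum w_t^2+CH/\lambda$, for given $\F_{t-1}$-measurable $w_t=O(1)$ and $\lambda\in(0,c]$.
\item[(c)] $|\sum\xi_t|\le C(\omega^{1/4}+H)$, if the window has length at most $1/H$ and $\E[|X|\mid\F_{t-1}]\le\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
All expectations are conditional on $\F_{t-1}$. Bernstein's inequality gives $\E\exp(cn\min(\xi_t^2,|\xi_t|))\le2$. Multiplying over $t$ and applying Markov's inequality yields (a).
For (b), use $\E e^{\pm\lambda nw_t\xi_t}\le e^{C\lambda^2w_t^2n}$ and the maximal inequality for nonnegative supermartingales.
For (c), Cauchy--Schwarz gives $\E X^2e^{c|X|}\le C\sqrt\omega$, so $\E e^{\pm\lambda n\xi_t}\le e^{C\lambda^2\sqrt\omega\,n}$. Take $\lambda=\min(c,H\omega^{-1/4})$.
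\end{proof}

Let $\kappa(\varrho)=\E\sigma(g)\sigma(g')$, where $g,g'$ are standard Gaussians with correlation $\varrho$. By the Hermite expansion~\cite{DFS16}, $\kappa$ is a power series with nonnegative coefficients, and
$\kappa'(\varrho)=\E\sigma'(g)\sigma'(g')$. For small $\theta$ and $\varrho=1-\theta^2/2$,
\begin{equation}\label{eq:kernel}
1-\kappa'(\varrho)=\tfrac12\E(\sigma'(g)-\sigma'(g'))^2=\Theta(\theta^\beta).
\end{equation}
Indeed, a kink separates $g$ from $g'$ with probability $\Theta(\theta)$. If there is no kink, the upper bound holds because $\sigma'$ is Lipschitz, and the lower bound because $\kappa$ is not affine.
Integrating~\eqref{eq:kernel} gives $\E(\sigma(\row^\top u)-\sigma(\row^\top v))^2\le|u-v|^2(1-c|u-v|^\beta)$ for unit vectors $u,v$.

Now use the inequality $|N(u)-N(v)|^2\le|u-v|^2/(|u||v|)$. If $u_{t-1},v_{t-1}$ are $\F_{t-1}$-measurable, it yields
\begin{equation}\label{eq:contract}
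|\Delta_t|^\beta\le|\Delta_{t-1}|^\beta\big(1-c|\Delta_{t-1}|^\beta+\xi_t+C\Xi_t^2\big)\qquad\text{whenever }\Xi_t\le c .
\end{equation}
Here $\xi_t$ is a fluctuation, and $\Xi_t$ denotes, here and below, a sum of absolute values of $O(1)$ fluctuations.
Lemma~\ref{lem:fluct} also shows that for $a\le1/H$ the hypotheses of Lemma~\ref{lem:jac} hold along any orbit with an $\F_s$-measurable start, except with probability $e^{-10Hn}$.

\begin{lemma}\label{lem:three}
Let $u_s,v_s,p_s$ be $\F_s$-measurable unit vectors, let $H\le c$, and let $1\le\ell\le1/H$. Except with probability $e^{-10Hn}$, their orbits satisfy the following for $s<t\le s+\ell$.
\begin{enumerate}
\item[(a)] $|\Delta_t|\le C|\Delta_s|$.
\item[(b)] If $|u_s-p_s|,|v_s-p_s|\le\gamma$ and $\ell\gamma^\beta\le c$, then, with Jacobians along $p$,
\[
|\Delta_t-J_{s,t}\Delta_s|\le C(\ell\gamma^\beta+H)^{1/16}|\Delta_s| .
\]
\end{enumerate}
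\end{lemma}

\begin{proof}
Part (a) follows from~\eqref{eq:contract} and Lemma~\ref{lem:fluct}(a,c). In the same way, $u_t$ and $v_t$ stay within $C\gamma$ of $p_t$, and $w_t=J_{s,t}P_s\Delta_s$ has norm at most $C|\Delta_s|$.
We stop all processes if one of these bounds fails. Put $e_t=P_t\Delta_t-w_t$, so that $e_s=0$. Since $\Delta_t\perp u_t+v_t$, we have $|\Delta_t-P_t\Delta_t|\le C\gamma|\Delta_t|$, and it suffices to bound $e_t$.

Consider layer $t$, and drop the index $t-1$. For a row $\row$ and $w\perp p$, let
\[
S=\sigma(\row^\top u)-\sigma(\row^\top v),\qquad T(w)=\sigma'(\row^\top p)\,\row^\top w,\qquad Z=S-T(P\Delta).
\]
Then $\E T(w)T(w')=\langle w,w'\rangle$, and Gaussian integration by parts gives
\[
\E\,S\,T(w)=\kappa'(\langle p,u\rangle)\langle w,u\rangle-\kappa'(\langle p,v\rangle)\langle w,v\rangle=\langle w,\Delta\rangle+O(\gamma^\beta|w||\Delta|).
\]
The last step uses~\eqref{eq:kernel}, the bound $|\langle w,v\rangle|\le C\gamma|w|$, and the fact that $\theta\mapsto\kappa'(1-\theta^2/2)$ has derivative $O(\theta^{\beta-1})$, by convexity of $\kappa'$ on $[0,1]$.
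Since $\E S^2\le|\Delta|^2$, both $\E Z^2$ and $\E ZT(e)$ are $O(\gamma^\beta|\Delta_s|^2)$.
So $X=(Z^2+2ZT(e))/|\Delta_s|^2$ has mean $O(\gamma^\beta)$ and $\E|X|\le C\gamma^{\beta/2}$. Let $\xi'_t$ be its fluctuation.
Regard $S$ and $T$ as vectors indexed by the rows. As $S-T(w_{t-1})=T(e)+Z$,
\[
|S-T(w_{t-1})|^2=(1+\xi_t)|e|^2+(\xi_t'+O(\gamma^\beta))|\Delta_s|^2
\]
for another fluctuation $\xi_t$.

Write $\nu_u=|\sigma(A_tu)|$, and similarly $\nu_v$ and $\nu_p=\nu_t$. Then $\Delta_t=S/\nu_u+v_t(\nu_v-\nu_u)/\nu_u$.
Both $(\nu_u^2-\nu_v^2)/|\Delta_s|$ and $(\nu_u^2-\nu_p^2)/\gamma$ are fluctuations, and $|P_tv_t|\le C\gamma$.
Hence $e_t=P_t(S-T(w_{t-1}))/\nu_t+O(\gamma\Xi_t|\Delta_s|)$, and
\[
\frac{\nu_t^2}{1+\xi_t}|e_t|^2\le|e_{t-1}|^2+\big(\xi'_t+C\gamma^\beta+C\Xi_t^2\big)|\Delta_s|^2 .
\]
By Lemma~\ref{lem:fluct}, the products $\pi_t=\prod_{s<i\le t}\nu_i^2/(1+\xi_i)$ stay in $[1/C,C]$, and again we stop if they do not. Multiply the inequality by $\pi_{t-1}$ and sum.
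Lemma~\ref{lem:fluct}(a), and Lemma~\ref{lem:fluct}(c) for $\pi_{t-1}\xi'_t$, give $|e_t|^2\le C(\gamma^{\beta/8}+H+\ell\gamma^\beta)|\Delta_s|^2$.
\end{proof}

\paragraph{All close orbits.}
Lemma~\ref{lem:three} can be applied to $e^{O(Hn)}$ starting points at once. The next proposition removes this restriction by an induction on time scales:
few states allow linearization over a longer time, and linearization over a longer time leaves even fewer states. Put $K=\lceil W^{1/10^5}\rceil$.

\begin{proposition}\label{prop:nets}
Let $\delta^\alpha\le D=O(\delta^{1/5})$, and let $M=O(1/(WD^\beta))$ be a positive integer. There are $\F_t$-measurable sets $\Net_t$ of at most $e^{Wn/M}$ unit vectors such that w.o.p.:
\begin{enumerate}
\item[(a)] every orbit that is $D$-close on $[t-M,t]$ ends within $\delta^3$ of $\Net_t$;
\item[(b)] any two orbits that are $D$-close on $[s,t]$, where $t-s\le2M$, satisfy
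\[
|\Delta_t-J_{s,t}\Delta_s|\le\big(K^{-1}\sqrt{t-s}+\sqrt W\big)|\Delta_s|+\delta^3 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\negl$ for a term of size $O(\delta^b)$, where $b$ can be fixed in advance as large as we like, at the price of the constants in $\lesssim$.
We prove the following two statements for $a=K^{100},K^{101},\dots$, until $a\ge2M$.
\begin{itemize}
\item[$(L_a)$] Orbits that are $D$-close on $[s,t]$, where $t-s\le a$, satisfy $|\Delta_t|\lesssim K^{200}\sqrt a\,|\Delta_s|+\negl$.
\item[$(N_a)$] The endpoints of the orbits that are $D$-close on $[t-a,t]$ have a $\negl$-net whose size has logarithm $\lesssim n/a$.
\end{itemize}
There are $O(1)$ rounds. Each round may therefore use the previous one with $2D$ in place of $D$ and with a larger $b$.
The set of endpoints is determined by $\F_t$. We take its net to be a smallest one inside a fixed fine finite subset of the sphere, and declare it empty if it exceeds the size bound. Thus the nets are $\F_t$-measurable and always small.

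\smallskip
\noindent\emph{Linearization on the next scale.}
Lemma~\ref{lem:short} gives $(L_{K^{100}})$. Assume $(L_a)$ and $(N_a)$, with nets of size at most $e^{Hn}$, where $1/a\le H\lesssim1/a$.
Let two orbits be $D$-close on $[s-a,t]$, where $t-s\le Ka$. Cut $[s,t]$ at times $t_i$ into $\lesssim K$ pieces of length at most $1/H$.
At the start of each piece, replace both states by net points. By $(L_a)$, this has a negligible effect within the piece.
Lemma~\ref{lem:three}(b), applied to all pairs of net points with $p$ the honest orbit, gives
\[
\Delta_{t_i}=J_{t_{i-1},t_i}\Delta_{t_{i-1}}+r_i+\negl,\qquad |r_i|\le\eta|\Delta_{t_{i-1}}|+\negl,\qquad \eta\lesssim(aD^\beta+1/a)^{1/16}\lesssim K^{-6}.
\]
The remainder $r_i$ belongs to an $\F_{t_i}$-measurable set of size at most $e^{2Hn}$. Up to $\negl$, $\Delta_s$ belongs to an $\F_s$-measurable set of that size.
So~\eqref{eq:gain} applies to all of them, and unrolling gives $\max_i|\Delta_{t_i}|\lesssim\sqrt K|\Delta_s|+K^{3/2}\eta\max_i|\Delta_{t_i}|+\negl$.
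Hence $\max_i|\Delta_{t_i}|\lesssim\sqrt K|\Delta_s|+\negl$. Together with $(L_a)$ for the first $a$ layers, this proves $(L_{Ka})$. Using~\eqref{eq:gain} again, for $t\le t'\le s+1/\delta$,
\begin{equation}\label{eq:step}
|J_{t,t'}(\Delta_t-J_{s,t}\Delta_s)|\lesssim K^{3/2}\eta\big(1+\sqrt{(t'-s)/a}\big)|\Delta_s|+\negl .
\end{equation}

\smallskip
\noindent\emph{Compression on the next scale.}
We prove $(N_{a'})$ both for $a'=K^{100}$ and for $a'=Ka$. Let $q$ be a large constant, and consider the last $q$ windows of length $\lfloor a'/2q\rfloor$ in $[t-a',t]$.
We claim that for each window there is a family of subspaces, independent of the two orbits, such that $\Delta_{\rm end}$ is within $K^{-2}|\Delta_{\rm start}|+\negl$ of one of them.
Their dimensions, and the logarithm of their number, are $\lesssim n/a'$.

For $a'=Ka$, the single subspace $JV$ from Lemma~\ref{lem:jac}(b) will do, by~\eqref{eq:step} with $t'=t$.
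For $a'=K^{100}$, use Lemma~\ref{lem:short} and add to $JV$ the images of the coordinate subspaces that support the $\zeta_i$.
This adds $\lesssim a'\sqrt Dn\le n/a'$ to both counts, and the terms $e_i$ contribute at most $C(a')^{4}\sqrt D|\Delta_{\rm start}|$. This proves the claim.

Take fine nets of bounded balls in these subspaces. A class of orbits of diameter at most $\gamma\ge K^{-q}$ at the start of a window then splits into $\exp(L^Cn/a')$ classes of diameter at most $\gamma/K$ at its end.
After $q$ windows the diameter is at most $K^{-q}$, which proves $(N_{a'})$.
Part (a) follows by taking the largest scale $a\le M$. If $M<K^{100}$, a net of the whole sphere suffices.

\smallskip
\noindent\emph{Part (b).}
Take $s=0$, and cut $[0,t]$ at $a_1=K^{4000},Ka_1,K^2a_1,\dots$. Then $\Delta_t-J_{0,t}\Delta_0$ is the sum of the linearization errors of the $O(1)$ pieces, each propagated to time $t$ by the Jacobian.
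For a piece starting at $a\ge a_1$ we have $\eta\lesssim K^{-250}$. By~\eqref{eq:step} and $(L_a)$, it contributes $\lesssim K^{-40}\sqrt t\,|\Delta_0|+\negl$.
For the first piece use Lemma~\ref{lem:short}. By taking $\frac12$-nets in coordinate subspaces, \eqref{eq:gain} holds for all $C\sqrt Dn$-sparse vectors with $H\lesssim\sqrt D$.
So this piece contributes $\lesssim a_1^3(1+D^{1/4}\sqrt t)|\Delta_0|$. Since $\varepsilon$ is small, these bounds give (b).
\end{proof}

Part (b) and Lemma~\ref{lem:jac}(a) give $|\Delta_t|\le C(\sqrt{t-s}+\sqrt W)|\Delta_s|+\delta^3$. Insert this into~\eqref{eq:hybrid}, using the proposition with $2D$, and apply (a) to the orbit that starts at $x_{t-M}$. We obtain the following.

\begin{corollary}\label{cor:track}
Suppose also that $W\delta M^{3/2}\le D/W$. There are $\F_t$-measurable sets $\Net_t$ of size at most $e^{Wn/M}$ such that w.o.p.:
\begin{enumerate}
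\item[(a)] a pseudo-orbit with $x_s=\y_s$ satisfies $|x_{s+a}-\y_{s+a}|\le W\delta a^{3/2}$ for all $a\le M$;
\item[(b)] if a pseudo-orbit is $D$-close on $[t-M,t']$, where $t\le t'\le t+M$, then some $u\in\Net_t$ satisfies $|x_i-f_{t,i}(u)|\le W\delta M^{3/2}$ for all $t\le i\le t'$.
\end{enumerate}
\end{corollary}

\paragraph{Proof of the lower bound in part 2.}
Take $D=\delta^\alpha$ and $M=\min(k,\lfloor D^{-\beta}/W^2\rfloor)$. Since $\delta D^{-3\beta/2}=D$, Corollary~\ref{cor:track} applies, and it suffices to produce an error of at least $\delta M^{3/2}/W^4$.
If $M\le W^2$, the bound $\delta/2$ does this. So let $M>W^2$.

Put $s=k-M$, fix an $\F_s$-measurable unit vector $v\perp\y_s$, and let $v_i=J_{s,i}v$. By concentration in each layer, w.o.p.\ $\frac12\le|v_i|\le2$ for $s\le i\le k$.
For $s<i\le s+M/2$, let $V_i$ be the subspace from Lemma~\ref{lem:jac}(b) for $J_{i,k}$. By~\eqref{eq:proj}, $|P_{V_i}v_i|\lesssim M^{-1/2}$.

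Kashin's theorem~\cite{Kas77,Sza78} states that w.o.p.\ all vectors $w$ in a uniformly random subspace of dimension at most $n/2$ satisfy $\|w\|_1\ge cn|w|$.
It applies to $V_i$, which is distributed as a hyperplane section of such a subspace. By Hahn--Banach duality, there is $e_i$ with $P_{V_i}e_i=P_{V_i}v_i$ and $\|e_i\|_\infty\lesssim M^{-1/2}$.
Then $J_{i,k}e_i=v_k+\negl$.

In each of these layers the prover adds $\nu_i\gamma e_i$, where $\gamma=\delta\sqrt M/L^C$ keeps the deviation within tolerance. All other layers are exact.
The defect $x_i-f_i(x_{i-1})$ equals $\gamma P_ie_i+O(D\delta)$. By~\eqref{eq:hybrid} and Proposition~\ref{prop:nets}(b),
\[
x_k-\y_k=\gamma\lfloor M/2\rfloor v_k+O(\delta M^{3/2}/K).
\]
The first term dominates, so $\Err_k(\delta)\gtrsim\delta M^{3/2}$. \hfill$\square$

\section{At criticality: no escape at any depth}

Corollary~\ref{cor:track} offers $e^{Wn/M}$ fresh choices every $M$ layers. This is too many for a union bound against the contraction in~\eqref{eq:contract}.
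We now construct a much smaller family of paths that still follows every transcript.

\paragraph{Parameters.}
Let $D=W^{400}\delta^\alpha$ and $\mu=D^\beta$, and define an inner radius $d$ by $d^\beta=\mu/W^4$. Put
\[
H=W^3\mu,\quad h=\frac\mu W,\quad M=\Big\lfloor\frac1{W\mu}\Big\rfloor,\quad M'=\Big\lfloor\frac{W^3}\mu\Big\rfloor,\quad \ell=\Big\lfloor\frac1H\Big\rfloor,\quad Q=\lceil W^{17}\rceil .
\]
Let $\rho=W\delta(M')^{3/2}\le DW^{-990}$ and $\rho_*=W^{30}\rho$.
Corollary~\ref{cor:track} with $(CD,M)$ gives \emph{outer nets} of size at most $e^{Hn}$. With $(d,M')$ it gives \emph{inner nets} of size at most $e^{hn}$. Both have accuracy $\rho$.

For a normalized transcript write $\theta_t=|x_t-\y_t|$. Call a time $t$ \emph{calm} if $\theta_i\le d$ on $[t-M',t]$.

\begin{proposition}\label{prop:calm}
W.o.p.\ the following holds for every transcript. If $t$ is calm, then $\theta_i\le D$ on $[t,t+Q\ell]$, and $(t,t+Q\ell]$ contains another calm time.
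\end{proposition}

\paragraph{Construction.}
Shift time so that $t=0$. A \emph{label} consists of a point $p_0$ of the inner net and a string of $\lfloor hn/W\rfloor$ symbols from an alphabet of size $\lceil3\delta^{-2}\rceil$.
There are at most $e^{2hn}$ labels. Each label determines a path $z_t$ in $Q$ blocks of $\ell$ layers, as follows. Put $\Sigma_0=0$ and $\Gamma=6QW/h$.

In block $q$ the path follows the orbit of $p_q=z_{q\ell}$. Let $p_q^+$ be the endpoint of this orbit, and let $J^{(q)}$ be the Jacobian along it. Define
\[
\widetilde\Sigma_q=J^{(q)}(\Sigma_q+I)J^{(q)\top},\qquad \Sigma_{q+1}=(I-P_{U_q})\widetilde\Sigma_q,
\]
where $U_q$ is spanned by the eigenvectors of $\widetilde\Sigma_q$ with eigenvalue above $\Gamma$. Thus $\|\Sigma_{q+1}\|\le\Gamma$ and $U_q\perp p_q^+$.
The next $\dim U_q$ symbols of the label select a point $w_q$ in a $\delta^2$-net of the ball of radius $C\rho_*$ in $U_q$. The path then jumps to $p_{q+1}=N(p_q^++w_q)$.

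A path is stopped if it runs out of symbols, or if $|p_q-\y_{q\ell}|$ exceeds a large constant times $D$. For each label, $z_t$ is $\F_t$-measurable.

\paragraph{Proof of Proposition~\ref{prop:calm}.}
\emph{The symbols never run out.}
Fix a label and a block. Except with probability $e^{-9Hn}$, the orbit is $CD$-close throughout the block, by Lemma~\ref{lem:three}(a), and the following estimates hold.
Let $\psi=(\sigma')^2-\sigma^2$, which has Gaussian mean zero. Along the orbit, $\log\chi_t$ equals the average of $\psi(\row^\top z_{t-1})$ over the rows, plus $O(\Xi_t^2)$.
The corresponding honest average is $O(\delta^2)$. The difference of the two averages is a fluctuation with $\E|X|\le C\sqrt D$. So Lemma~\ref{lem:fluct}(a,c) gives
\[
\sum_t\log\chi_t\le C(D^{1/8}+H+\ell\delta^2)\le1/(4Q).
\]

Let $\Sigma$ be an $\F_{t-1}$-measurable positive semidefinite matrix whose norm is bounded independently of $n$. Given $A_tz_{t-1}$, the Frobenius norm of $J_t\Sigma^{1/2}$ is an $O(\sqrt{\|\Sigma\|/n})$-Lipschitz function of standard Gaussians, and its mean square is at most $\chi_t\tr\Sigma$.
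Hence $\tr(J_t\Sigma J_t^\top)\le\chi_t\tr\Sigma+n^{3/4}$, except with probability $e^{-\Omega(n^{3/2})}$.
Within the block, all the matrices that occur have norm at most $C^\ell(\Gamma+1)$, which is independent of $n$. Therefore, w.o.p., for all labels and blocks,
\[
\tr\Sigma_{q+1}+\Gamma\dim U_q\le\tr\widetilde\Sigma_q\le(1+1/Q)(\tr\Sigma_q+n).
\]
This gives first $\tr\Sigma_q\le3Qn$, and then, by summation, $\Gamma\sum_q\dim U_q\le5Qn$. So at most $5hn/(6W)$ symbols are read.

\smallskip
\emph{Some label follows the transcript.}
Let time $0$ be calm. Let $t_*$ be the first positive time with $\theta_t>D$, or $Q\ell$ if that is earlier. The transcript is $CD$-close on $[-M',t_*]$.
For $q\ell\le t_*$, let $u_q$ be an outer net point whose orbit follows it within $\rho$ during block $q$, up to time $t_*$. Put
\[
\Delta^{(q)}=u_q-p_q,\qquad e_0=\Delta^{(0)},\qquad e_{q+1}=\Delta^{(q+1)}+w_q-J^{(q)}\Delta^{(q)} .
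\]
The vector $e_q$ is determined by $\F_{q\ell}$, the label, and the net points $u_{q-1},u_q$. It thus ranges over an $\F_{q\ell}$-measurable family of size at most $e^{3Hn}$.
So w.o.p., \eqref{eq:proj} holds with $b=2$ for all the pairs $(J^{(q)},e_q)$, and Lemma~\ref{lem:three} holds with $\gamma=\rho_*$ for all the triples $(u_q,p_q,p_q)$.

We choose the label step by step so that, for some vectors $g_q$ and $\zeta_q$,
\begin{equation}\label{eq:inv}
\Delta^{(q)}=\Sigma_q^{1/2}g_q+e_q+\zeta_q,\qquad |g_q|\lesssim q\sqrt H\rho,\qquad|e_q|\le4\rho,\qquad|\zeta_q|\le2\delta^2,
\end{equation}
with an implied factor independent of $q$. Since $\Gamma H=O(W^{22})$, this implies $|\Delta^{(q)}|\lesssim W^{28}\rho$, and so $|\Delta^{(q)}|\le\rho_*$.
For $q=0$, calmness provides an inner net point $p_0$ within $\rho$ of $x_0$, so~\eqref{eq:inv} holds.

Assume~\eqref{eq:inv} for $q$, and let $(q+1)\ell\le t_*$. By~\eqref{eq:proj}, $|P_Ve_q|\lesssim\sqrt H\rho$, and up to an error of at most $\delta^2$,
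\[
J^{(q)}\Delta^{(q)}=J^{(q)}\big(\Sigma_q^{1/2}g_q+P_Ve_q+\zeta_q\big)=\widetilde\Sigma_q^{1/2}g_{q+1},\qquad |g_{q+1}|\le|g_q|+|P_Ve_q+\zeta_q| .
\]
Such a $g_{q+1}$ exists because the matrix $Y=J^{(q)}\,[\,\Sigma_q^{1/2}\ \ I\,]$ satisfies $YY^\top=\widetilde\Sigma_q$.
By Lemma~\ref{lem:three}, $|J^{(q)}\Delta^{(q)}|\le C\rho_*$. So we can select $w_q$ within $\delta^2$ of $P_{U_q}\widetilde\Sigma_q^{1/2}g_{q+1}$, which gives the decomposition in~\eqref{eq:inv} for $q+1$.
Finally, $e_{q+1}$ is the sum of the gap between $u_{q+1}$ and the orbit of $u_q$, the linearization error, and the effect of $N$ in the jump. Therefore
\[
|e_{q+1}|\le2\rho+C(\ell\rho_*^\beta+H)^{1/16}\rho_*+C\rho_*^2\le4\rho,
\]
because $\ell\rho_*^\beta$ and $H$ are at most $W^{-960}$. This completes the induction. By Lemma~\ref{lem:three}(a), the resulting path satisfies $|x_t-z_t|\le C\rho_*$ for $0\le t\le t_*$.

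\smallskip
\emph{That path contracts.}
Let $\varphi_t=|z_t-\y_t|^\beta$. Apply Lemma~\ref{lem:fluct}(a,b) to all $e^{2hn}$ labels, with $h$ in place of $H$, weights $\varphi_{t-1}$, and a small constant $\lambda$.
For the chosen label $\varphi_0\le h$, and the jumps up to time $t_*$ change $\varphi$ by at most $CQD^{\beta-1}\rho_*\le h$ in total. Summing~\eqref{eq:contract} gives
\[
\varphi_t+c\sum_{0\le i<t}\varphi_i^2\le C\lambda\sum_{0\le i<t}\varphi_i^2+Ch/\lambda\qquad(t\le t_*).
\]
For small $\lambda$, the sum on the right is absorbed by the one on the left. Since $|x_t-z_t|\le C\rho_*$, and both $\rho_*^\beta$ and $Q\ell\rho_*^{2\beta}$ are at most $h$,
\begin{equation}\label{eq:budget}
\theta_t^\beta+\sum_{0\le i<t}\theta_i^{2\beta}\le Ch=C\mu/W\qquad(t\le t_*).
\end{equation}
In particular $\theta_{t_*}<D$. So $t_*=Q\ell$, and the transcript is $D$-close on $[0,Q\ell]$.

\smallskip
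\emph{A calm time returns.}
Corollary~\ref{cor:track}(b), and Lemma~\ref{lem:three}(a) for the outer net points paired with the honest state, give $\theta_t\le C(\theta_s+\rho)$ whenever $0\le s\le t\le\min(s+\ell,Q\ell)$.
So a time $t\ge\ell$ with $\theta_t>d$ is preceded by $\ell$ times with $\theta_s\ge cd$.
Suppose that $(0,Q\ell]$ contains no calm time. Then every $M'+1$ consecutive times in it include one with $\theta_t>d$.
This gives at least $cQ\ell/M'\ge cW^{11}$ disjoint stretches of length $\ell$ on which $\theta_s\ge cd$, and hence
\[
\sum_{0\le i<Q\ell}\theta_i^{2\beta}\ge cW^{11}\ell d^{2\beta}\ge c\mu .
\]
This contradicts~\eqref{eq:budget}. \hfill$\square$

\paragraph{Proof of the upper bound in part 2.}
By Corollary~\ref{cor:track}(a), $\theta_t\le W\delta t^{3/2}\le d$ for $t\le M'$. This settles the case $k\le M'$, and shows that the time $M'$ is calm.
Repeated use of Proposition~\ref{prop:calm} gives $\theta_t\le W^{400}\delta^\alpha$ at all later times.
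This settles the case $k>M'$, since then $\delta k^{3/2}\ge\delta^\alpha W^{-1200}$. The proof of Theorem~\ref{thm:main} is complete. \hfill$\square$

\section{Takeaway}
Innocence alone does not decide whether layerwise checks compose. A random GELU network already contains the amplifier that~\cite{Zam26} plants.
A random ReLU network can be verified at one tolerance up to exponential depth, even against an unbounded prover who knows every weight.
At the critical value $\chi=1$, accuracy $\eta$ at all these depths requires, and is achieved by, tolerance $\eta^{5/2+o(1)}$ if the activation has a kink and $\eta^{4+o(1)}$ if it is smooth.

These statements concern a fixed input, random weights, and a width that is large in terms of $\delta$.
We do not know whether the positive results extend to trained networks, or to inputs that the prover chooses after seeing the weights.

\begin{thebibliography}{99}
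\small
\bibitem{ALS19} Z.~Allen-Zhu, Y.~Li, and Z.~Song. A convergence theory for deep learning via over-parameterization. ICML, 2019. arXiv:1811.03962.
\bibitem{BDGIKT25} D.~Bitan, Z.~DeStefano, S.~Goldwasser, Y.~Ishai, Y.~T.~Kalai, and J.~Thaler. Sum-check protocol for approximate computations. Preprint, 2025.
\bibitem{DFS16} A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
\bibitem{DFGSV25} S.~Dirksen, P.~Finke, P.~Geuchen, D.~St\"oger, and F.~Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.
\bibitem{GSS15} I.~Goodfellow, J.~Shlens, and C.~Szegedy. Explaining and harnessing adversarial examples. ICLR, 2015.
\bibitem{Gor85} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
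\bibitem{HDR19} S.~Hayou, A.~Doucet, and J.~Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
\bibitem{Kas77} B.~S.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
\bibitem{NE04} G.~N.~Nair and R.~J.~Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.} 43, 2004.
\bibitem{PSG17} J.~Pennington, S.~Schoenholz, and S.~Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. NeurIPS, 2017.
\bibitem{PLRSG16} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
\bibitem{SGGS17} S.~Schoenholz, J.~Gilmer, S.~Ganguli, and J.~Sohl-Dickstein. Deep information propagation. ICLR, 2017.
\bibitem{SOGY90} T.~Shinbrot, E.~Ott, C.~Grebogi, and J.~A.~Yorke. Using chaos to direct trajectories to targets. \emph{Phys. Rev. Lett.} 65, 1990.
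\bibitem{Sid67} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.
\bibitem{Sza78} S.~J.~Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$. \emph{Bull. Acad. Polon. Sci.} 26, 1978.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Zam26} O.~Zamir. A note on non-composability of layerwise approximate verification for neural inference. arXiv preprint, February 2026.
\end{thebibliography}

\end{document}
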